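# An Iterated-Logarithm Law for the Optimal Utilization of Black-Box Checkpointing in Distributed Stream Processing Systems

Claude

*Autonomous unpublished manuscript*

When a stream processing system rolls back as a whole after every failure, its utilization decays exponentially with its size, whatever checkpoint interval is used. We determine how much of this loss is unavoidable in the following model.

A bounded-degree topology of $n$ deterministic operators runs on at least $n$ nodes, each with memory for $m$ operator states. In each time slot a node can send one message, receive one message and execute one operator step. In each slot it also loses its memory, independently, with a small fixed probability. Durable storage can be read freely but accepts at most $n/\log n$ writers per slot. A reliable coordinator sees failures but not data, and treats operators as black boxes. It may use any mixture of checkpointing, logging, replication and coding, and the arithmetic of coding is not charged.

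For $m$ above a constant, states of at least $\log^2 n$ bits and large $n$, we prove that the best possible utilization of every such topology is
$$\Theta\big(\min\{1,\ m/\log^* n\}\big).$$
A multi-level protocol attains this value, and no protocol in the model does better. The result is asymptotic and its constants are not optimized.

## 1 Introduction

The failure rate of a stream processing system grows with its number of nodes, so fault tolerance limits the scale at which the system can usefully run. The usual remedy is a system-wide checkpoint, to which every operator returns after any failure. Jayasekara, Harwood and Karunasekera [1] derived the *utilization* of this scheme, the fraction of time available for useful work. With failure rate $\lambda$, checkpoint interval $T$, checkpoint cost $c$, restart cost $R$, topology depth $z$ and message delay $\delta$, their expression is
$$
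U=\frac{\lambda(T-c)}{e^{\lambda T}-1}\,e^{-\lambda(R+(z-1)\delta)}\ \le\ e^{-\lambda(c+R+(z-1)\delta)}. \tag{1}
$$
No choice of $T$ prevents an exponential collapse as $\lambda$ grows. They point to multi-level checkpointing as the next step, and leave open how topology and message delay affect it.

In this paper we optimize over the protocol itself, and ask what utilization can be achieved at all. Logarithms are to base 2, and $\log^* n$ is the number of logarithms needed to bring $n$ down to at most 1.

**Theorem 1.** *For every $d$ there are positive constants $p_0,m_0,\alpha$ with the following property in the model of Section 3. Fix a failure probability $0<p\le p_0$, and let $n$ be sufficiently large. Suppose that operator states have $b\ge\log^2 n$ bits, that a node holds $m\ge m_0$ states, and that the durable store accepts $s$ writers per slot, where $1\le s\le n/\log n$. Then for every topology with $n$ operators and degree at most $d$, the optimal utilization $U^*$ over all black-box protocols and all node counts $N\ge n$ satisfies*
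$$
\alpha\min\Big\{1,\frac{m}{\log^* n}\Big\}\ \le\ U^*\ \le\ \min\Big\{1,\frac{30\,m}{\log^* n}\Big\}.
$$

The starting point is an observation in [1, Section 4.2]. Because of message delay, a checkpoint remains incomplete for some time, and a failure during that time sends the system back to an older checkpoint.

We show that this happens to every protocol, on many time scales at once. A state computed $a$ slots ago can have reached only about $2^a$ nodes, and all of them may fail together. An older state must therefore be kept. It cannot be too much older, or the rare rollback would cost too much, and it has the same weakness on a larger scale. The ages of the states that must be kept grow like a tower of exponentials, which is the source of $\log^* n$.

Section 2 discusses related work and Section 3 defines the model. Section 4 derives the limit on utilization and Section 5 gives a protocol that attains it. Section 6 considers scaling up and Section 7 concludes.

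## 2 Related Work

Young [3] and Daly [4] optimize the interval of a given checkpointing scheme, and [1] does so for stream processing. Diskless checkpointing [5] keeps coded checkpoints in the memory of other nodes. Multi-level checkpointing [6] combines cheap, fragile checkpoints with expensive, resilient ones. Benoit et al. [7] optimize its parameters, as do Jayasekara et al. [2] for stream processing. These analyses take the available levels, their costs and their failure rates as inputs. Here the levels have to be built from failing nodes, and the comparison is with all protocols.

General simulations on unreliable hardware include von Neumann's replication [8], with logarithmic overhead, Spielman's coded computation [9], with polylogarithmic overhead, and Gács's hierarchical automata [10]. They tolerate undetected errors without a coordinator, which is a harder fault model than ours. Censor-Hillel and Soto [11] and Fischer and Gelles [12] use coded storage against adversarial crashes when each node can contact all the others in one round. An iterated logarithm appears in the $2^{O(\log^* n)}$ slowdown of Leighton, Maggs and Sitaraman [13] for butterflies with random faults. Those faults are static, so no computed state is lost.

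Luby [15] proves lower bounds on the repair traffic needed to preserve stored data. Bharti, Haug and Tanggara [16] prove a lower bound for quantum memory under erasures, which becomes a constant overhead for wide registers. Our bound comes from the continual creation of new state, and it grows with the width. We know of no earlier matching bounds for this problem.

Several of our tools are borrowed. Lemma 2 adapts the argument that extracts a pebbling from a black-box computation [17], in the form used by Alwen et al. [18], who follow many possible futures in parallel. Lemma 4 combines information dispersal [19] and functional repair [20] with Pinsker's random concentrators [21]. Lemma 8 is a delay-sequence argument of the kind used by Rajagopalan and Schulman [14] for noisy links.

## 3 Fundamental System Model

### 3.1 Without failure

A *topology* is a directed graph $G$ on operators $1,\dots,n$, each with at most $d$ neighbors. Cycles are allowed. A *word* is a string of $b$ bits. After its $k$th batch, operator $v$ is described by a word $x_v(k)$, which contains its state and its outgoing messages:
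$$
x_v(0)=0,\qquad x_v(k)=f_{v,k}\big(x_v(k-1),\,(x_u(k-1))_{u\to v}\big). \tag{2}
$$
We call this evaluation *step* $(v,k)$. Input streams are replayable, so the $k$th input batch of a source is regarded as part of $f_{v,k}$. Any node may execute any step, and several nodes may execute the same step at once.

### 3.2 With failure and message delay

There are $N\ge n$ nodes with $m$ words of memory each, and a durable store of unlimited capacity. All are initially blank. Time is divided into *slots* of one message delay. The following happens in each slot, in order.

1. Each node sends at most one message, to any node, and receives at most one. Every node may read from the store, and at most $s$ nodes write to it. A message, read or write has at most $m$ words, and is determined by the contents of its origin at the start of the slot.
2. Each node executes at most one step.
3. Each node retains at most $m$ words.
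4. Each node fails independently with probability $p$. A failed node begins the next slot blank.

The condition $s\le n/\log n$ says that it takes at least $\log n$ slots for $n$ nodes to write a checkpoint. Without some such condition, every word could be made durable as soon as it was computed.

### 3.3 Including the protocol

A *black-box protocol* is run by a reliable coordinator that knows $G$ and all past failures, and may use random bits. Before each slot it chooses the communication pattern, the store accesses and the steps to execute. It also chooses the functions by which nodes form messages, writes, arguments and retained words from their local data. These functions are arbitrary. Neither their evaluation nor the coordinator's control traffic is charged.

The coordinator does not see data, and its instructions do not depend on the functions $f_{v,k}$. For every choice of these functions and every failure history, each execution of a step must be given the arguments in (2).

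This permits global and local rollback, message logging, replication, migration and arbitrary codes. It excludes methods that use the algebra of a particular operator, such as running it backwards.

Let $W(H)$ be the number of distinct steps executed in the first $H$ slots. The utilization is
$$
U=\liminf_{H\to\infty}\frac{\mathbb E\,W(H)}{NH}.
$$
Idle nodes, spare nodes and repeated executions all count as overhead. We write $U^*$ for the supremum of $U$ over protocols and over $N\ge n$.

## 4 Limit on the Utilization of a Stream Processing System

In this section $G$, $b$ and $m\ge1$ are arbitrary, and $0<p\le1/2$. We fix the coordinator's random bits, since the bounds will not depend on them. For an integer $Q\ge1$, define
$$
a_1=1,\qquad A_j=Q^2a_j,\qquad q_j=p^{A_j2^{A_j}},\qquad a_{j+1}=\lceil Q^2/q_j\rceil .
$$
We assume for now that
$$
A_{Q+1}\le N/s. \tag{3}
$$

We run the protocol on constant functions $f_{v,k}\equiv X_{v,k}$, where $X=(X_{v,k})_{k\ge1}$ is an arbitrary array of words. For a fixed failure history, the contents of the system are a function of $X$, and $X_{v,k}$ enters only through executions of $(v,k)$. An execution of $(v,k+1)$ must nevertheless be given $X_{v,k}$, for every $X$. This implies:

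$(\ast)$ If at some moment the contents of the nodes and the store do not depend on $X_{v,k}$, then every later execution of $(v,k+1)$ is preceded by an execution of $(v,k)$ after that moment, in a strictly earlier slot.

In particular, let $\tau(v,k)$ be the slot in which $(v,k)$ is first executed. It increases strictly with $k$. We call this first execution an *advance* of $v$, so that $W(H)$ counts advances.

### 4.1 With limited memory

A coded memory need not contain any recognizable checkpoint. We identify the states that it stores by looking at what it can do next.

Fix a slot $t$ and the failures in all earlier slots. This fixes the instructions up to and including slot $t$. A *continuation* is a choice of failures in slots $t,t+1,\dots$. Let $\rho(v,k)$ be the least $r\ge1$ such that some continuation executes $(v,k)$ in slot $t+r$, or $\infty$ if there is none.

A step is *recent* if $t-A_{Q+1}\le\tau(v,k)\le t$. A recent step is an *anchor* at time $t$ if
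$$
\rho(v,k+1)<\infty\quad\text{and}\quad\rho(v,k+1)\le\rho(v,k).
$$
The result of an anchor can thus be used before any continuation has recomputed it.

**Lemma 2.** *There are at most $2Nm$ anchors at time $t$.*

*Proof.* Let $Z$ consist of the node memories just before the failures of slot $t$, together with the writes of the last $A_{Q+1}$ slots. By (3), $Z$ has at most $Nm+A_{Q+1}sm\le2Nm$ words.

Fix all entries of $X$ other than those of the anchors. Earlier writes do not depend on recent steps, so $Z$ determines the contents of the whole system. We show that it determines the anchor entries, by recovering them in increasing order of $\rho(v,k+1)$.

Let $(v,k)$ be an anchor with $\rho(v,k+1)=r$. Take a continuation that executes $(v,k+1)$ in slot $t+r$, and simulate it until the arguments of that execution are formed. They include $X_{v,k}$.

The simulation needs the results of steps $(u,i)$ executed in slots $t+1,\dots,t+r-1$. If such a step is not an anchor, its result has been fixed. If it is an anchor, then $\rho(u,i+1)\le\rho(u,i)<r$, so its result has already been recovered.

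The map from anchor entries to $Z$ is therefore injective, and the bound follows by counting. ∎

### 4.2 Including the time to protect new state

A protocol can protect new state by advancing slowly, by replicating heavily, or by writing to the store. We show that each method covers few advances.

Consider an advance $(v,k)$ in slot $t\le H$, and let $I_j=\{(v,i):k-a_j<i\le k,\ i\ge1\}$ be the latest steps of $v$. In the rest of this section, $O(1)$ denotes a quantity bounded independently of $H$.

**Slow advances.** For $j\le Q+1$, the advance is *$j$-slow* if $k\le a_j$ or $t-\tau(v,k-a_j)>A_j$. For each $v$, the differences $\tau(v,k)-\tau(v,k-a_j)$ sum to at most $a_jH$. So there are at most $NH/Q^2+O(1)$ such advances.

**Costly advances.** For $j\le Q$, the advance is *$j$-costly* if the steps of $I_j$ are executed more than $A_j$ times in total up to slot $t$. There are at most $NH$ executions, and each counts towards at most $a_j$ advances. So there are at most $NH/Q^2$ such advances.

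**Leaked advances.** For the given advance, a node becomes *$j$-tainted* when it executes a step of $I_j$, or receives a message from a node that is already $j$-tainted. For $j\le Q$, the advance is *$j$-leaked* if it is not $j$-slow and a $j$-tainted node writes to the store in a slot up to $t$.

If the advance is not $j$-slow, all executions of $I_j$ up to slot $t$ lie in the last $A_j$ slots. Each node receives at most one message per slot. Hence a given write can be reached, through chains of messages, from fewer than $2^{A_j}$ executions in the preceding $A_j$ slots. The number of $j$-leaked advances is therefore at most
$$
sH\,2^{A_j}a_j\le NH/Q^2,
$$
where we used $A_j2^{A_j}\le1/q_j\le A_{Q+1}\le N/s$.

Call an advance *ordinary* if it belongs to none of these classes, for any $j$. Each node sends at most one message per slot, so an ordinary advance has at most $A_j2^{A_j}$ $j$-tainted nodes at the end of slot $t$. By induction over the slots, neither the other nodes nor the store depend on the entries of $X$ indexed by $I_j$.

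### 4.3 Including the time to recover

For $j\le Q$, an ordinary advance is *$j$-exposed* if at time $t$ there is no anchor $(v,i)$ with
$$
k-a_{j+1}<i\le k-a_j. \tag{4}
$$
All steps in this range are recent, because the advance is not $(Q+1)$-slow. For a $j$-exposed advance, each of them therefore satisfies $\rho(v,i+1)\ge\rho(v,i)+1$, which gives
$$
\rho(v,k-a_j+1)\ge a_{j+1}-a_j+1. \tag{5}
$$

Suppose that all the $j$-tainted nodes fail in slot $t$. Then nothing in the system depends on the entries indexed by $I_j$. By $(\ast)$, the next advance of $v$ must be preceded by new executions of the $a_j$ steps of $I_j$, in order. By (5), $v$ has no advance in the next $a_{j+1}$ slots.

Whether the advance is $j$-exposed, and which nodes are $j$-tainted, is determined before the failures of slot $t$. The gap therefore occurs with conditional probability at least $q_j$. An operator has at most $H/a_{j+1}+1$ advances that are followed by such a gap. The expected number of $j$-exposed advances is thus at most
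$$
\frac{n}{q_j}\Big(\frac{H}{a_{j+1}}+1\Big)\le\frac{NH}{Q^2}+O(1).
$$

We have now bounded $4Q+1\le5Q$ classes of advances. Every remaining advance has an anchor in each of the $Q$ disjoint ranges (4). Advances in the same slot belong to different operators, so Lemma 2 allows at most $2Nm/Q$ remaining advances per slot. Adding up,
$$
\mathbb E\,W(H)\le\frac{2m+5}{Q}\,NH+O(1). \tag{6}
$$

### 4.4 Optimization of the bound

It remains to choose $Q$ large subject to (3). If $x\ge\max\{4,A_j,\log(1/p)\}$, then
$$
A_{j+1}\le2x^2\,2^{x^22^x}\le2^{2^{2^x}}.
$$
Hence $\log^*A_{Q+1}\le3Q+\log^*\max\{4,Q^2,\log(1/p)\}$.

Take $Q=\lfloor\frac14\log^*n\rfloor$. For large $n$ the right side is less than $\log^*n-1=\log^*(\log n)$. So $A_{Q+1}<\log n\le N/s$, and (3) holds. We have proved the following.

**Theorem 3.** *Fix $0<p\le1/2$. For all sufficiently large $n$, every topology on $n$ operators, every $N\ge n$, $m\ge1$ and $s\le n/\log n$, every black-box protocol has*
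$$
U\le\frac{2m+5}{\lfloor\frac14\log^*n\rfloor}\le\frac{30\,m}{\log^*n}.
$$

## 5 Utilization of a Multi-Level Protocol

In this section all constants depend only on $d$, and $n$ is large. By adding dummy operators, we may assume that $n$ is a power of two.

Let $G^+$ be the undirected graph formed from $G$ by adding the path $1,2,\dots,n$ and the complete binary search tree on $1,\dots,n-1$. Its degree is at most $d+5$. All distances below are measured in $G^+$. Any two operators in a *dyadic interval* $(i2^h,(i+1)2^h]$ are at distance at most $2h$.

### 5.1 Storing and moving a word

Let $L$ be the least power of four with $L\ge\log n$. Let $\mathbb F$ be the field of size $2^\beta$, where $\beta=\max\{34L,\lceil b/(2L)\rceil\}$. We pad each word to a vector in $\mathbb F^{2L}$. Since $b\ge\log^2n$, this increases its size by only a constant factor.

A *block of order $\ell$* is a set of $4\ell$ nodes, of which $2\ell$ are designated *live*. It *holds* a word $x$ with *threshold* $r$ if each live node has a *share* consisting of $2L/r$ linear forms in $x$, and any $r$ of these shares determine $x$. Here $r\le\ell\le L$ are powers of two, and the coordinator knows the forms. With threshold 1, every live node knows $x$.

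A *move* copies a word from one block to another, changing the order and the threshold by at most a factor of two each. A block keeps a word by moving it to itself.

**Lemma 4.** *There are constants $D$ and $\varepsilon>0$ such that a round of $D$ slots can perform the following on disjoint blocks:*

- *any set of moves in which each block sends to at most $d+4$ blocks and receives from at most $d+4$ blocks;*
- *then at most one step per block, on arguments received with threshold 1, the result being held with threshold 1.*

*Call a block of order $\ell$ faulty if more than $\varepsilon\ell$ of its nodes fail during the round. A move succeeds if neither of its blocks is faulty, and a step succeeds if the moves of its arguments do. A node needs memory only for its old and new shares.*

*Proof.* We first construct the wiring. Take the union of 64 random perfect matchings between two sets of $2\ell$ vertices. For $1\le\sigma\le\ell$, put $\kappa=\min\{8\sigma,\ell\}$. The probability that some $\sigma$ left vertices have fewer than $\kappa$ neighbors is at most
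$$
\binom{2\ell}{\sigma}\binom{2\ell}{\kappa}\Big(\frac{\kappa}{2\ell}\Big)^{64\sigma}
\le\Big(\frac{2e\ell}{\kappa}\Big)^{2\kappa}\Big(\frac{\kappa}{2\ell}\Big)^{8\kappa}
\le\Big(\frac{e^2}{64}\Big)^{\kappa}\le8^{-\sigma}.
$$
These bounds sum to less than 1, so some graph avoids all these events.

Identify its right vertices with the live nodes of the sending block, and replace each left vertex by 16 copies, called *pieces*. There are $32\ell$ pieces, and any $\sigma\le2\ell$ of them have at least $\sigma/2$ neighbors.

For a word of threshold $r$, each piece will consist of $L/r$ linear combinations of the forms held by its neighbors. We choose them so that any $2r$ pieces determine the word. We use Rado's theorem [22]: one can choose linearly independent vectors, one from each of a finite list of subspaces, if every $i$ of the subspaces together span dimension at least $i$.

Fix $2r$ pieces, so that $2L$ forms are to be chosen. A subfamily that meets $\sigma$ pieces has at most $\sigma L/r$ members. Those pieces have at least $\lceil\sigma/2\rceil$ neighbors. Since $\lceil\sigma/2\rceil\le r$, the forms of that many neighbors are independent, and they span dimension at least $\sigma L/r$. Rado's theorem therefore applies.

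It follows that the determinant of the $2L$ forms is a nonzero polynomial of degree at most $2L$ in the coefficients. The product of these determinants, over all sets of $2r$ pieces, has degree at most $2L\cdot2^{32L}<|\mathbb F|$. Some choice of coefficients makes it nonzero.

Let the target have order $\ell'$ and threshold $r'$. Allot four distinct pieces to each of its $4\ell'\le8\ell$ nodes, and let each node use the first $2r/r'$ of them as its share. Any $r'$ shares then determine the word.

The wiring does not depend on the word, and each sender serves at most 1024 pieces per target block. The communication graph of the round thus has bounded degree, and an edge coloring schedules it in a constant number $D-1$ of slots. Receivers add up contributions as they arrive. In the last slot, a step is executed by those nodes that have received all its arguments intact. The coordinator can identify these nodes from the failure history.

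Call a target node *spoiled* if it fails during the round, or if one of its senders in a non-faulty block does. A non-faulty target has at most $\varepsilon\ell'+2048(d+4)\varepsilon\ell'$ spoiled nodes, which is at most $2\ell'$ for small $\varepsilon$. Designate $2\ell'$ unspoiled nodes as live. ∎

We regard a faulty block as losing all its words. A block of order $\ell$ is faulty with probability at most
$$
2^{4\ell}(Dp)^{\varepsilon\ell}=\eta^\ell,\qquad\text{where }\eta=16(Dp)^\varepsilon. \tag{7}
$$
We can make $\eta$ as small as we wish through the choice of $p_0$.

### 5.2 Including multiple checkpoint levels

Define the orders of the levels from the top down. Start with $L$, and follow $4^a>1$ by the least power of four that is at least $a^2$. As $a^2\le4^{a-1}$, the sequence decreases strictly to 1. Number it $1=\ell_0<\dots<\ell_J=L$. Since $\ell_{j-1}\le\log^2\ell_j$, we have $J=O(\log^*n)$.

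Let $w$ be a power of two, to be chosen in terms of $m$, and set
$$
T_0=1,\qquad T_j=4\ell_{j-1}\ \ (j\ge1),\qquad w_j=\min\{2^j,w\},\qquad g_j=w_j\ell_j .
$$
Here $T_j$ is the checkpoint interval of level $j$, measured in steps. The definitions give
$$
4T_{j-1}\mid T_j,\qquad\log g_j\le2\sqrt{T_j},\qquad T_J=O\big((\log\log n)^2\big). \tag{8}
$$

Each dyadic interval of $g_j$ operators has a *level-$j$ register*. This is a block of order $\ell_j$ that holds words with threshold $\ell_j$.

A *run* computes $K=n^2$ steps of every operator, starting from zero words. Initially each register holds the zero words of its operators, since a blank memory is a share of zero under a Reed–Solomon code.

*Task* $(v,k)$ starts in the first round in which $v$ and all its neighbors in $G^+$ have completed task $k-1$. Task 0 counts as completed at the outset. If $y_v$ is the last task completed by $v$, then
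$$
|y_u-y_v|\le\operatorname{dist}(u,v). \tag{9}
$$

The task has one *stage* for each $j\le J$ with $T_j\mid k$, taken in increasing order. Stage $j$ ends when $x_v(k)$ is delivered to the level-$j$ register of $v$.

- **Stage 0.** In every round, the level-0 registers move the arguments of the step, if they hold them, to the level-0 register of $v$. That register executes the step.
- **Stage $j\ge1$.** A *loader* runs consecutive *passes* of $h_j=\log(g_j/g_{j-1})$ rounds. A pass takes from the level-$(j-1)$ registers the words of the operators that are in stage $j$ at its start. In each round, the two blocks serving the halves of a dyadic interval move these words into one block. Order and threshold double until they reach $\ell_j$. The last block is the level-$j$ register.

The word $x_v(k)$ is *due* at level $j$ from its first delivery there until $y_v>k+3T_j$. The zero words count as delivered at every level. Registers keep the words that are due and discard the others. Each operator has at most five words due at each level, so a node in a register or loader needs $O(w)$ words of memory.

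A register is *complete* if it holds all the words that are due there.

### 5.3 Including recovery

A lost word is recomputed from the level above. No counter $y_v$ is decreased during a run.

**Lemma 5.** *Let $x_v(k)$ be due at level $j<J$. Let $k_0$ be the largest multiple of $T_{j+1}$ not exceeding $\min\{k,y_v\}$. Then $k-k_0\le T_{j+1}$, and $x_u(k_0)$ is due at level $j+1$ whenever $\operatorname{dist}(u,v)\le k-k_0$.*

*Proof.* The first claim follows from $k\le y_v+1$.

If $k\le y_v$, then (9) gives $y_u\ge k_0$. If $k=y_v+1$, then task $(v,k)$ has started, so all neighbors of $v$ have completed task $k-1$. For $u\ne v$, applying (9) to a neighbor gives $y_u\ge k-\operatorname{dist}(u,v)\ge k_0$, and $y_v\ge k_0$ by definition. In either case $x_u(k_0)$ has been delivered at level $j+1$.

It is still due, because $y_u\le y_v+T_{j+1}\le k+3T_j+T_{j+1}\le k_0+3T_{j+1}$. ∎

By (2), these words $x_u(k_0)$ determine $x_v(k)$. We call them its *inputs*. There are $2^{O(T_{j+1})}$ of them.

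Recovery uses a shared *pool* of $n$ nodes. For each $j<J$, divide time into *periods* of $P_j$ rounds, where $P_j$ is a large constant times $T_{j+1}$. Every word that is due at level $j$, but missing at the start of a period, is *rebuilt* during that period in blocks taken from the pool.

1. **Fetch.** Each level-$(j+1)$ register that is needed copies its contents to one pool block. This is duplicated along a balanced binary tree, until there is one block for each pair of a missing word and an input of it from this register. Each such block keeps its one input and lowers the threshold to 1. All these blocks have order $\ell_{j+1}$.
2. **Recompute.** The blocks assigned to $x_v(k)$ evaluate (2) for $k-k_0$ rounds. In the $i$th round, the block for $u$ computes $x_u(k_0+i)$ if $\operatorname{dist}(u,v)\le k-k_0-i$.
3. **Return.** The order of the result is lowered to $\ell_j$, and its threshold is raised to $\ell_j$. The at most $5g_j$ words bound for one register are merged along a balanced binary tree and moved into it.

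By (8), every tree has $2^{O(T_{j+1})}$ leaves, so the rebuilds fit in one period. They use $2^{O(T_{j+1})}$ nodes per missing word and $O(w)$ words per node.

In any round, a register receives only from itself, two loader blocks, one return block and, at level 0, its neighbors. It sends only to itself, one loader block, one fetch block and those neighbors. Loader and pool blocks also respect the limit of $d+4$, so Lemma 4 applies.

The run is *abandoned* if the pool has too few nodes or a level-$J$ register is faulty.

### 5.4 Including failure during recovery

We give *rank $j$* to the level-$j$ registers, the intermediate blocks of the loader from level $j$ to level $j+1$, and the pool blocks that rebuild level $j$. All of these have order at least $\ell_j$.

Each block also has an *owner*. A register or loader block is owned by the first operator of its interval. A block in a fetch or return tree has the owner of the register attached to that tree. Any other pool block is owned by the operator whose word it rebuilds.

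For $j<J$, an operator owns $2^{O(T_{j+1})}$ blocks of rank $j$ in any round. Every rank-$j$ block that serves a word of $v$ has its owner within distance $O(T_{j+1})$ of $v$.

A *fault* $(u,j,t)$ occurs if some rank-$j$ block owned by $u$ is faulty in round $t$. Recall that $\ell_j=T_{j+1}/4$. By (7), the probability of this fault given the past is at most
$$
\gamma^{T_{j+1}}\quad(j<J),\qquad\qquad n^{-5}\quad(j=J), \tag{10}
$$
where $p_0$ is chosen small enough, and $\gamma=O(\eta^{1/4})$ can be made as small as we wish.

Distinct pairs $(u,j)$ use disjoint nodes, so the faults of a round are independent given the past. By adding fictitious faults round by round, we obtain a set $\mathcal F$ that contains all the faults and includes each triple *independently*, with the probabilities in (10).

**Lemma 6.** *There is a constant $C$ with the following property. Suppose that the run has not been abandoned before round $t$, and that the level-$j$ register of $v$ is incomplete at the start of that round. Then there is a fault $(u,i,t')$ with*
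$$
j\le i<J,\qquad\operatorname{dist}(u,v)\le CT_{i+1},\qquad0<t-t'\le CT_{i+1}.
$$

*Proof.* A register loses a due word only when it is faulty. In particular $j<J$. If the register was faulty in the last $2P_j$ rounds, we have the required fault.

Otherwise, some word has been due and missing throughout those rounds. They contain a whole period, in which the rebuild of that word failed. This has three possible causes:

- one of its pool blocks was faulty;
- a level-$(j+1)$ register was faulty while being fetched;
- an input was missing, in which case a level-$(j+1)$ register was incomplete, by Lemma 5.

So within distance and time $O(T_{j+1})$ there is either a fault of rank $j$ or $j+1$, or an incomplete register of level $j+1$. In the latter case we repeat the argument.

There is no fault of rank $J$, so the process ends with a fault of some rank $i<J$. By (8), the distances and times along the way sum to $O(T_{i+1})$. ∎

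**Lemma 7.** *If $\gamma$ is small enough, the probability that a run is abandoned within $11K$ rounds is $o(1)$.*

*Proof.* A fault of rank $J$ occurs with probability at most $11K\cdot n\cdot n^{-5}=o(1)$.

For the pool, charge the nodes of each rebuild to a fault given by Lemma 6. For some constant $C_1$, a fault of rank $i$ is charged at most $2^{C_1T_{i+1}}$ nodes at a time, and only during the next $C_1T_{i+1}$ rounds. The demand on the pool in round $t$ is therefore at most
$$
Y_t=\sum_{i<J}2^{C_1T_{i+1}}\,\big|\{(u,i,t')\in\mathcal F:\ 0<t-t'\le C_1T_{i+1}\}\big|.
$$
For small $\gamma$,
$$
\mathbb E\,Y_t\le n\sum_{i<J}C_1T_{i+1}(2^{C_1}\gamma)^{T_{i+1}}\le n/2 .
$$
By (8), $Y_t$ is a sum of at most $n^{1+o(1)}$ independent terms, each at most $n^{o(1)}$. Hoeffding's inequality gives $\mathbb P[Y_t>n]\le\exp(-n^{1-o(1)})$. A union bound over $t$ completes the proof. ∎

### 5.5 Including the propagation of delays

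An operator that waits for a rebuild delays its neighbors, and they delay theirs. We show that the accumulated delay costs only a constant factor.

**Lemma 8.** *If $\gamma$ is small enough, the probability that after $10K$ rounds a run is neither finished nor abandoned is $o(1)$.*

*Proof.* Call $(v,t)$ *disturbed* if $\mathcal F$ contains some $(u,i,t')$ with $i<J$ such that both $\operatorname{dist}(u,v)$ and $|t-t'|$ are at most $C_2T_{i+1}$. Here $C_2$ is a large constant.

A try in stage 0 fails only if a level-0 register of $v$ or of a neighbor is incomplete or faulty. By Lemma 6, that round is disturbed at $v$.

Now consider a pass that starts while $v$ is in stage $j\ge1$ and fails to deliver its word. Either the level-$(j-1)$ register was incomplete, or a block on the route was faulty. In both cases there is a nearby fault of rank at least $j-1$. Since $h_j=O(T_j)$, every round of the pass is disturbed at $v$.

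Stage 0 thus contains at most one undisturbed round. Stage $j\ge1$ contains at most $2h_j\le4\sqrt{T_j}$, from the wait for its first pass and from its last pass. Any collection of tasks with distinct indices $k\le K$ therefore contains at most
$$
K+\sum_{j=1}^J\frac{K}{T_j}\,4\sqrt{T_j}\le5K \tag{11}
$$
undisturbed rounds, because $T_j\ge4^j$.

Put $H=10K$, and suppose that the run is neither finished nor abandoned after $H$ rounds. An operator with the smallest counter has a task in progress in round $H$. Every task with index $k>1$ starts immediately after the completion of a task with index $k-1$, at the same operator or at a neighbor.

Tracing back, we cover rounds $1,\dots,H$ by tasks with distinct indices. This gives a walk $v_1,\dots,v_H$ in $G^+$, which may stand still. By (11), at least $H/2$ of the pairs $(v_t,t)$ are disturbed.

Now fix any such walk in advance, and let $S$ be its number of disturbed pairs. For some constant $C_3$, at most $H2^{C_3T_{i+1}}$ triples of rank $i$ can disturb it. Each of them disturbs at most $3C_2T_{i+1}$ pairs. Let $\theta=2\ln(d+6)+4$. By independence, for small $\gamma$,
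$$
\mathbb E\,e^{\theta S}\le\exp\Big(H\sum_{i<J}\big(2^{C_3}e^{3\theta C_2}\gamma\big)^{T_{i+1}}\Big)\le e^H .
$$
Hence $\mathbb P[S\ge H/2]\le e^{-H}(d+6)^{-H}$. There are at most $n(d+6)^H$ walks, so the probability in the lemma is at most $ne^{-H}$. ∎

### 5.6 Including the durable checkpoint

We process the unbounded stream as a sequence of runs. Each run starts from zero words. Its step $(v,1)$ reads the word of $v$ from the last complete durable checkpoint, and its other $K-1$ steps are the next steps of the application. The first checkpoint consists of the zero words.

Since $T_J$ divides $K$, a finished run leaves its final words in the level-$J$ registers. We then keep only these registers, and write the words to the store one at a time. A word is moved through pool blocks whose order and threshold are $L/2,L/4,\dots,1$, and is then written by a live node.

A try takes $O(\log L)$ rounds and fails with probability at most $\sum_{h\ge0}\eta^{2^h}\le1/2$. Failed tries are repeated. The expected total is $O(n\log L)$ rounds, so the writing takes more than $K$ rounds with probability $o(1)$.

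If a run is abandoned, or has not written its checkpoint within $11K$ rounds, we clear the nodes and restart from the previous checkpoint. By Lemmas 7 and 8, each run succeeds with probability at least $1/2$, whatever happened before. In the long run, every operator therefore completes at least $(K-1)/(22KD)$ steps per slot.

A node needs at most $C_0w$ words, for some constant $C_0$. Set $m_0=C_0$, and let $w$ be the largest power of two with $C_0w\le m$. The registers of level $j$ use $4n/w_j$ nodes. The loader above them uses two layers of blocks at a time, and hence at most $8n/w_j$ nodes. Including the pool,
$$
n\le N\le n+\sum_{j=0}^J\frac{12n}{w_j}=O\Big(n\Big(1+\frac{\log^*n}{m}\Big)\Big).
$$
We have proved the following.

**Theorem 9.** *Let $p\le p_0$, $m\ge m_0$, $b\ge\log^2n$ and $s\ge1$, and let $n$ be sufficiently large. Every topology with $n$ operators and degree at most $d$ has a black-box protocol on $O(n(1+(\log^*n)/m))$ nodes under which each operator completes $\Omega(1)$ steps per slot. Its utilization is $\Omega(\min\{1,m/\log^*n\})$. The constants depend only on $d$.*

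Theorems 3 and 9, together with $U\le1$, prove Theorem 1.

## 6 Comparison and Scaling Up

We keep the assumptions of Theorem 1 throughout this section.

**Fixed nodes.** If $m$ and $p$ are fixed, then $\lambda$ grows at least in proportion to $n$, and (1) gives utilization $e^{-\Omega(n)}$ for system-wide checkpointing. The optimum is $\Theta(1/\log^*n)$. Its order does not depend on the depth of the topology, so the penalty for depth in (1) is avoidable.

**Growing memory.** Utilization can be kept bounded away from zero if and only if $m=\Omega(\log^*n)$. The proof also shows what this memory is for. Outside the classes bounded in Section 4, every advancing operator has $\Omega(\log^*n)$ anchors, in separate ranges of age. When utilization is constant, those classes make up a vanishing fraction of the advances. In this sense, any protocol with constant utilization is a multi-level protocol with $\Omega(\log^*n)$ levels.

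**Limited bandwidth.** Adding memory does not remove the loss if the links stay the same.

**Corollary 10.** *Under the assumptions of Theorem 3, let nodes have unlimited memory, while messages, reads and writes remain limited to $m$ words. Then every black-box protocol has $U=O\big(m/(p\log^*n)\big)$.*

*Proof.* The proof of Theorem 3 uses the memory limit only in Lemma 2. Given the failure history, the memory of a node is determined by what it has obtained since its last failure. This is at most $2m+1$ words per slot, and the expected number of such slots is at most $1/p$.

Use these transcripts in place of the memories in $Z$. The expected number of anchors at any time is then at most $N((2m+1)/p+m)$. Thus (6) holds with $2m$ replaced by $(2m+1)/p+m$. ∎

## 7 Conclusion

Under the assumptions of Theorem 1, the best utilization of a black-box fault tolerance protocol is $\Theta(\min\{1,m/\log^*n\})$ for every bounded-degree topology. The exponential loss of system-wide checkpointing can be almost entirely removed. What remains comes from the time needed to spread newly computed state, and no code or schedule in the model removes it.

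The theorem identifies the scaling law and does not supply a practical design. The constants of the protocol are large, and the limit in Theorem 3 falls below 1 only for values of $n$ far beyond any real system. The protocol also relies on a reliable coordinator, freely readable inputs and uncharged coding arithmetic. It remains open whether the same utilization can be reached with distributed control, and whether the same limit holds when the schedule may depend on the data.
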